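# A sharp Bennett inequality for suprema and the exact penalty in model selection with bounded contrasts

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** — Massart's model selection theorem for bounded contrasts states that a penalty $K_1\sigma_m^2+K_2x_m/n$ yields an oracle inequality with leading constant $C$ when $K_1$ and $K_2$ are large enough. We determine, up to its boundary, the set of triples $(C,K_1,K_2)$ for which this is true. The result follows from a stronger theorem with an explicit nonlinear penalty, which allows arbitrary moduli, general margin conditions and non identically distributed observations, together with a matching lower bound. The main tool is a Bennett inequality for suprema of sums of independent variables. It improves the inequalities of Bousquet and of Klein and Rio, and it is optimal for every value of the variance and of the expected supremum.

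## 1. Introduction

To use a penalized criterion, one has to know how large the penalty must be. Precise answers exist for least squares on linear models and for histograms. For general contrasts and nonlinear models, the available theorems give the penalty only up to multiplicative constants. In this paper we compute the threshold itself.

### 1.1. Massart's theorem

Let $\xi_1,\dots,\xi_n$ be independent observations in a space $\Xi$, and let $\gamma:\mathcal S\times\Xi\to\mathbb R$ be a contrast, each $\gamma(t,\xi_i)$ being integrable. Put
$$\gamma_n(t)=\frac1n\sum_{i=1}^n\gamma(t,\xi_i),\qquad \overline\gamma_n(t)=\gamma_n(t)-\mathbb E[\gamma_n(t)].$$
The target $s$ minimizes $\mathbb E[\gamma_n(t)]$ over $\mathcal S$, and the loss is $l(s,t)=\mathbb E[\gamma_n(t)-\gamma_n(s)]$.

We are given an at most countable collection $(S_m)_{m\in\mathcal M}$ of nonempty, at most countable subsets of $\mathcal S$, and weights $x_m\ge0$ with $\sum_me^{-x_m}\le\Sigma$. We write $l(s,S_m)=\inf_{t\in S_m}l(s,t)$. Given a nonnegative, possibly random penalty and $\rho_n\ge0$, a penalized estimator is a point $\tilde s\in S_{\hat m}$ such that
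$$\gamma_n(\tilde s)+\operatorname{pen}(\hat m)\le\gamma_n(t)+\operatorname{pen}(m)+\rho_n\qquad\text{for all }m\in\mathcal M,\ t\in S_m.\tag{1}$$

Theorem 4.2 of Massart [14] is stated for identically distributed observations, under the following assumptions.

**A1** Each function $\gamma(t,\cdot)$ takes its values in an interval of length $b$.

**A2** For some pseudo-distance $d$ and all $t,u\in\mathcal S$, one has $\operatorname{Var}[\gamma(t,\xi_1)-\gamma(u,\xi_1)]\le d^2(t,u)$ and $d^2(s,t)\le c\,l(s,t)$.

**M** For all $m$, all $u\in S_m$ and all $\sigma\ge\sigma_m$,
$$\mathbb E\Big[\sup_{t\in S_m,\ d(t,u)\le\sigma}|\overline\gamma_n(t)-\overline\gamma_n(u)|\Big]\le\phi_m(\sigma).$$
Here $\phi_m$ maps $\mathbb R_+$ continuously onto itself, $\phi_m(0)=0$, $\phi_m(x)/x$ is nonincreasing, and $\sigma_m>0$ solves $\phi_m(\sigma_m)=\sigma_m^2$.

The theorem asserts that for every $C>1$ there are $K_1,K_2>0$ with the following property. Suppose that for some $K_3\ge0$, all $m$ and all $z>0$,
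$$\mathbb P\Big[\operatorname{pen}(m)<K_1\sigma_m^2+K_2\frac{x_m}n-K_3\frac zn\Big]\le e^{-x_m-z}.\tag{2}$$
Then
$$\mathbb E[l(s,\tilde s)]\le C\Big[\inf_m\big(l(s,S_m)+\mathbb E[\operatorname{pen}(m)]\big)+C'\frac{1+\Sigma}n+\rho_n\Big].\tag{3}$$

Given $b$ and $c$, we call $(C,K_1,K_2)$ *admissible* if (2) implies (3) for every $n$ and every problem satisfying these assumptions, with $C'$ depending only on $b,c,C,K_1,K_2,K_3$. The question of which constants may be used is raised in [14, §1.3].

### 1.2. Earlier work

Three lines of work bear on this question.

- The theorem has been extended to general margin conditions and to data-driven complexities, notably in [2], [5], [11], [15] and [16]. See [18] for a recent account of the techniques. The constants in these results are unspecified or not known to be optimal. For a single model, sharper descriptions of the empirical minimizer are given in [3] and [7].
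- Exact minimal penalties are known for Gaussian linear models, by the work of Birgé and Massart [4], and in several related settings surveyed in [1]. These results use the particular form of the contrast and of the models.
- The constants depend on those in Talagrand's inequality [17]. Let $Z$ be a supremum of sums of independent centered variables bounded above by $1$, and let $v$ be the largest variance of these sums. Put $\psi(\lambda)=e^\lambda-\lambda-1$. For identically distributed summands, Bousquet [8] proved
$$\log\mathbb E\big[e^{\lambda(Z-\mathbb E[Z])}\big]\le(v+2\mathbb E[Z])\,\psi(\lambda),\qquad\lambda>0.\tag{4}$$
For summands in $[-1,1]$ that need not be identically distributed, Klein and Rio [10] proved a weaker bound, which yields the tail $\exp[-x^2/(2v+4\mathbb E[Z]+3x)]$.

### 1.3. Description of the results

For $\sigma,\mu\ge0$ and $K>0$, define
$$w_b(\sigma,\mu)=\tfrac14\Big(\sigma+\sqrt{\sigma^2+4b\mu}\Big)^2,\qquad\chi_b(K)=\frac K{b^2}\,\psi\Big(\frac bK\Big).$$
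The number $w=w_b(\sigma,\mu)$ satisfies
$$w-\sigma\sqrt w=b\mu,\qquad\sigma^2+b\mu\le w\le\sigma^2+2b\mu,\tag{5}$$
and the last inequality is strict when $\mu>0$.

In Section 2 we prove (4) without identical distributions, and with the smaller factor $w_1(\sqrt v,\mathbb E[Z])$, which is optimal. As far as we know, both improvements are new.

Section 3 contains the main result, Theorem 3.1. It concerns the same estimator as [14], under weaker assumptions. Section 4 gives a matching lower bound. Together they answer the question above. Set
$$\Gamma(K,\theta)=\sup_{u>0}\Big\{(1\vee2u)+\chi_b(K)\,w_b(u,1\vee2u)-\frac{\theta u^2}c\Big\}.\tag{6}$$
Then $(C,K_1,K_2)$ **is admissible if $K_1>\Gamma(K_2,1-1/C)$, and is not admissible if $K_1<\Gamma(K_2,1-1/C)$.**

The order of the penalty in $\sigma_m^2$ and $x_m/n$ is unchanged, and the lower bound shows that it cannot be reduced under these assumptions. Optimality is meant in the worst case over the problems satisfying them. We do not decide the case of equality.

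## 2. A Bennett inequality for suprema

### 2.1. An inequality with individual variances

We use Ledoux's entropy method [12] in the following form (see [14, (22)] or [6, Chapter 6]). Let $Z$ be a function of independent variables, and let $Z^{(i)}$ be any function of these variables except the $i$-th. If $\mathbb E[e^{\lambda Z}]<\infty$, then
$$\lambda\mathbb E[Ze^{\lambda Z}]-\mathbb E[e^{\lambda Z}]\log\mathbb E[e^{\lambda Z}]\le\sum_{i=1}^n\mathbb E\Big[e^{\lambda Z}\psi\big(-\lambda(Z-Z^{(i)})\big)\Big].\tag{7}$$

Bousquet bounds the $i$-th term using the index that maximizes the sum with its $i$-th summand removed. This index changes with $i$, which is why he needs identical distributions. We follow his scheme, but the next lemma lets us use *any* index, at a price equal to its distance from the maximum. For the maximizer of the full sum, these prices can be added up exactly.

**LEMMA 2.1.** — *Let $D$ and $X$ be square integrable, with $D\le1$, $\mathbb E[D]\ge0$ and $\mathbb E[X]=0$. Suppose that $X\le D+\Delta$ for a constant $\Delta\ge0$. Then for every $\alpha\in(0,1)$,*
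$$\mathbb E[\alpha D^2-D]\le\Delta+\frac{\mathbb E[X^2]}{4(1-\alpha)}.$$

*Proof.* — Taking expectations in $(D+\Delta-X)(1-D)\ge0$ gives
$$\mathbb E[D^2-D]\le\Delta(1-\mathbb E[D])+\mathbb E[XD]\le\Delta+\mathbb E[XD].$$
It remains to use $XD\le(1-\alpha)D^2+X^2/(4(1-\alpha))$. □

**THEOREM 2.2.** — *Let $T$ be nonempty and at most countable, and let $X_i=(X_{i,t})_{t\in T}$, $1\le i\le n$, be independent families of centered, square integrable variables with $X_{i,t}\le1$. Put $W_t=\sum_iX_{i,t}$ and $v_t=\operatorname{Var}(W_t)$. For $\alpha\in(0,1)$ and $\lambda>0$, let*
$$p(\lambda)=\frac{\psi(\lambda)}{4\alpha(1-\alpha)},\qquad q(\lambda)=\lambda+\frac{\psi(\lambda)}\alpha.$$
*Then, for any real numbers $(a_t)_{t\in T}$,*
$$\log\mathbb E\Big[\exp\sup_{t\in T}\big\{\lambda W_t-p(\lambda)v_t-q(\lambda)a_t\big\}\Big]\le q(\lambda)\,\mathbb E\Big[\sup_{t\in T}\{W_t-a_t\}\Big].\tag{8}$$

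*Proof.* — By monotone convergence we may assume that $T$ is finite. Set $\beta=1/(4(1-\alpha))$ and
$$L_t(\lambda)=\lambda W_t-p(\lambda)v_t-q(\lambda)a_t.$$
Let $F(\lambda)$ be the left-hand side of (8).

Fix $\lambda>0$. Let $Z=\max_tL_t(\lambda)/\lambda$, and let $\tau$ be the first index attaining this maximum. Define
$$Z^{(i)}=\max_t\Big\{\frac{L_t(\lambda)}\lambda-X_{i,t}\Big\},\qquad D_i=Z-Z^{(i)},\qquad\Delta_{i,t}=Z^{(i)}-\Big(\frac{L_t(\lambda)}\lambda-X_{i,t}\Big).$$
The variables $Z^{(i)}$ and $\Delta_{i,t}\ge0$ do not depend on $X_i$. Moreover,
$$X_{i,t}\le D_i+\Delta_{i,t}\quad\text{for all }t,\qquad X_{i,\tau}=D_i+\Delta_{i,\tau}.\tag{9}$$
The equality shows that $D_i\le1$. Let $\mathbb E_i$ denote integration with respect to $X_i$ alone. Choosing $t$ with $\Delta_{i,t}=0$ in (9) shows that $\mathbb E_i[D_i]\ge0$. Lemma 2.1 therefore applies conditionally for every $t$, and gives
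$$\mathbb E_i[\alpha D_i^2-D_i]\le R_i:=\min_t\{\Delta_{i,t}+\beta v_{i,t}\},\qquad\text{where }v_{i,t}=\mathbb E[X_{i,t}^2].$$
The variable $R_i$ is nonnegative and does not depend on $X_i$. Also $e^{\lambda Z^{(i)}}\le\mathbb E_i[e^{\lambda Z}]$, by Jensen's inequality.

Let $\kappa=e^\lambda\psi(-\lambda)/(e^\lambda-1+\alpha)$. By Lemma 5.1 of the Appendix,
$$\begin{aligned}
\mathbb E\big[e^{\lambda Z}\psi(-\lambda D_i)\big]&\le\kappa\,\mathbb E\big[e^{\lambda Z}D_i+e^{\lambda Z^{(i)}}(\alpha D_i^2-D_i)\big]\\
&\le\kappa\,\mathbb E\big[e^{\lambda Z}D_i+e^{\lambda Z^{(i)}}R_i\big]\\
&\le\kappa\,\mathbb E\big[e^{\lambda Z}(D_i+R_i)\big].
\end{aligned}$$
We now bound the minimum $R_i$ pointwise by its term of index $\tau$. By (9),
$$\sum_i(D_i+R_i)\le\sum_i(X_{i,\tau}+\beta v_{i,\tau})=W_\tau+\beta v_\tau.$$
Let $\widetilde{\mathbb E}$ denote expectation under the density $e^{\lambda Z}/\mathbb E[e^{\lambda Z}]$. Inequality (7) becomes
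$$\widetilde{\mathbb E}\big[(\lambda-\kappa)W_\tau-(p+\beta\kappa)v_\tau-qa_\tau\big]\le F(\lambda).\tag{10}$$

A direct computation gives
$$\lambda-\kappa=\frac{\alpha\lambda+\psi(\lambda)}{e^\lambda-1+\alpha}=\frac q{q'}.$$
Since $p=\beta(q-\lambda)$, we also have $(\lambda-\kappa)p'=p+\beta\kappa$. Hence (10) reads
$$\frac{q(\lambda)}{q'(\lambda)}\,\widetilde{\mathbb E}[L_\tau'(\lambda)]\le F(\lambda).$$

The variables $W_t$ are integrable and bounded above, so $F$ is locally Lipschitz. Keeping $\tau$ as chosen at $\lambda$, the differentiable function $u\mapsto\log\mathbb E[e^{L_\tau(u)}]$ lies below $F$ and equals it at $u=\lambda$. Thus $F'(\lambda)=\widetilde{\mathbb E}[L'_\tau(\lambda)]$ wherever $F$ is differentiable. It follows that $(F/q)'\le0$ almost everywhere, so $F/q$ is nonincreasing.

As $\lambda\downarrow0$, we have $p/\lambda\to0$ and $q/\lambda\to1$. By dominated convergence, $F/q\to\mathbb E[\max_t(W_t-a_t)]$. This proves (8). □

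Inequality (8) is an analogue of Vitale's bound [19] for centered Gaussian processes, namely $\log\mathbb E[\exp\sup_t(G_t-\mathbb E[G_t^2]/2)]\le\mathbb E[\sup_tG_t]$. Exponential bounds for multiplier processes with a quadratic offset appear in [9].

### 2.2. The optimal Poissonian bound

For $\sigma,\mu,y\ge0$, define
$$Q_b(\sigma,\mu,y)=\mu+\inf_{K>0}\big\{\chi_b(K)\,w_b(\sigma,\mu)+Ky\big\}.\tag{11}$$
Let $h(u)=(1+u)\log(1+u)-u$ be the Legendre transform of $\psi$, and let $h^{-1}$ be its inverse on $\mathbb R_+$. If $w=w_b(\sigma,\mu)>0$, then
$$Q_b(\sigma,\mu,y)=\mu+\frac wb\,h^{-1}\Big(\frac{b^2y}w\Big).\tag{12}$$
The elementary properties of $Q_b$ are collected in Lemma 5.2.

**COROLLARY 2.3.** — *Let the $X_i$ be as in Theorem 2.2, but with $X_{i,t}\le b$, and put $Z=\sup_tW_t$. Assume that $\sup_tv_t\le n\sigma^2$ and $\mathbb E[Z]\le n\mu$. Then for all $\lambda,x>0$,*
$$\log\mathbb E\big[e^{\lambda(Z-\mathbb E[Z])/b}\big]\le\frac n{b^2}\,w_b(\sigma,\mu)\,\psi(\lambda)\tag{13}$$
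*and*
$$\mathbb P\big[Z>nQ_b(\sigma,\mu,x/n)\big]\le e^{-x}.\tag{14}$$

*Proof.* — Apply (8) to $X_{i,t}/b$ with $a_t=0$. The left-hand side of (13) is at most
$$\frac{n\psi(\lambda)}{b^2}\Big(\frac{b\mu+\sigma^2/4}\alpha+\frac{\sigma^2/4}{1-\alpha}\Big).$$
The infimum of the bracket over $\alpha\in(0,1)$ is $w_b(\sigma,\mu)$, which gives (13). Markov's inequality with $\lambda=b/K$, optimized over $K$, gives (14). □

Bound (13) is attained in the limit for all positive values of the variance and of the expected supremum. See the remark at the end of Section 4.

## 3. A model selection theorem

### 3.1. The main result

Put $\nu_n(t)=\overline\gamma_n(s)-\overline\gamma_n(t)$. By (1), for all $m$ and $t\in S_m$,
$$l(s,\tilde s)\le l(s,t)-\nu_n(t)+\operatorname{pen}(m)+\rho_n+\nu_n(\tilde s)-\operatorname{pen}(\hat m).\tag{15}$$
If a fraction $\theta$ of the loss is used to absorb $\nu_n(\tilde s)$, the leading constant becomes $1/(1-\theta)$, and the penalty has to cover the rest. We evaluate that rest under the following assumptions, in which $t$ ranges over the union of the models.

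**B1** Either the observations are identically distributed and **A1** holds, or each variable $\gamma(s,\xi_i)-\gamma(t,\xi_i)$ exceeds its expectation by at most $b$.

**B2** One has $n\operatorname{Var}[\nu_n(t)]\le\omega^2(l(s,t))$, where $\omega:\mathbb R_+\to\mathbb R_+$ is nondecreasing and $\omega(r)/\sqrt r$ is nonincreasing.

**B3** For some nonnegative functions $\mu_m$ and every $r>0$ for which the set below is nonempty,
$$\mathbb E\big[\sup\{\nu_n(t):t\in S_m,\ l(s,t)\le r\}\big]\le\mu_m(r).$$

The second alternative in **B1** is one-sided and needs only independence. Assumption **A1** implies it with $2b$ in place of $b$. Assumption **B2** is a margin condition of the kind used in [16]. No regularity is required of $\mu_m$.

Define the *critical penalty* by
$$\Pi_m(\theta)=\sup_{r>0}\Big\{Q_b\Big(\omega(r),\mu_m(r),\frac{x_m}n\Big)-\theta r\Big\}.\tag{16}$$
It is nonnegative, as one sees by letting $r\to0$.

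**THEOREM 3.1.** — *Let $\xi_1,\dots,\xi_n$ be independent, and assume **B1**, **B2** and **B3**. Let $\theta,\varepsilon>0$ with $\theta+\varepsilon<1$, and let $\delta\ge b/n$ satisfy $\omega(\delta)\le\sqrt n\,\delta$. Suppose that for some $K_3\ge0$, all $m$ and all $z>0$,*
$$\mathbb P\Big[\operatorname{pen}(m)<(1+\varepsilon)\Pi_m(\theta)-K_3\frac zn\Big]\le e^{-x_m-z}.\tag{17}$$
*Then every estimator satisfying (1) obeys*
$$\begin{aligned}
(1-\theta-\varepsilon)\,\mathbb E[l(s,\tilde s)]\le{}&\inf_m\big(l(s,S_m)+\mathbb E[\operatorname{pen}(m)]\big)+\rho_n\\
&+\Big(\frac{80\,\delta}\varepsilon+\frac{K_3}n\Big)\Big(\log(1+\Sigma)+3\log\frac{27}\varepsilon\Big).
\end{aligned}\tag{18}$$

*Proof.* — Let $\eta=1/\lceil12/\varepsilon\rceil$, so that $\varepsilon/13\le\eta\le\varepsilon/12$.

*Reduction to summands bounded by $(1+\eta)b$.* Suppose first that the observations have common law $P$ and that **A1** holds. A centered difference of contrasts can be close to $2b$, and we must avoid losing this factor $2$.

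Let $g_t=\gamma(t,\cdot)-P\gamma(t,\cdot)$. Its infimum lies in $[-b,0]$, so its range is contained in one of the intervals
$$I_k=[-k\eta b,\ -k\eta b+(1+\eta)b],\qquad k=0,\dots,1/\eta.$$
Choose such a $k$ and call it the type of $t$. The centered functions with values in $I_k$ form a closed convex subset of $\mathbb L_2(P)$ containing $0$. Let $f_k$ be the projection of $g_s$ on this set. If $t$ has type $k$, then $g_t$ belongs to the set, and hence
$$\|f_k-g_t\|_2\le\|g_s-g_t\|_2,\qquad\|g_s-f_k\|_2\le\|g_s-g_t\|_2.$$
With $P_n$ the empirical measure, write
$$\nu_n(t)=U_k+V(t),\qquad U_k=P_n(g_s-f_k),\qquad V(t)=P_n(f_k-g_t).$$
Both terms are averages of independent centered variables, and both have variance at most $\omega^2(l(s,t))/n$. The summands of $U_k$ are at most $2b$, and those of $V(t)$ are at most $(1+\eta)b$.

Under the second alternative of **B1**, the same properties hold with a single type, $U_0=0$ and $V=\nu_n$.

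*Control on the level sets.* Fix $z>0$. For $j\ge1$, put
$$z_j=z+\eta^2j,\qquad H_j=\eta j\delta+\frac{2\delta z_j}\eta=3\eta j\delta+\frac{2\delta z}\eta.$$
Fix $m,k,j$ such that
$$T_{m,k,j}=\{t\in S_m:\ t\text{ has type }k,\ l(s,t)\le j\delta\}$$
is nonempty. Abbreviate $\sigma=\omega(j\delta)$, $\mu=\mu_m(j\delta)$ and $Q=Q_b(\sigma,\mu,x_m/n)$. Then
$$\sigma^2\le j\omega^2(\delta)\le jn\delta^2,\qquad\mu\le Q\le\Pi_m(\theta)+\theta j\delta.$$
Together with $b/n\le\delta$, these bounds give
$$\sigma\sqrt{\frac{2z_j}n}\le\eta j\delta+\frac{\delta z_j}{2\eta},\qquad2\sqrt{\frac{b\mu z_j}n}\le\eta Q+\frac{\delta z_j}\eta.\tag{19}$$

Since $U_k$ is centered, **B3** gives $\mathbb E[\sup_{T_{m,k,j}}V]\le\mu$. We apply (14), then Lemma 5.2 (i) and (ii), then (19). Outside an event of probability at most $e^{-x_m-z_j}$,
$$\begin{aligned}
\sup_{T_{m,k,j}}V&\le Q_{(1+\eta)b}\Big(\sigma,\mu,\frac{x_m+z_j}n\Big)\\
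&\le(1+\eta)\Big[Q+\sigma\sqrt{\frac{2z_j}n}+2\sqrt{\frac{b\mu z_j}n}+\frac{bz_j}{3n}\Big]\\
&\le(1+\eta)\big[(1+\eta)Q+H_j\big].
\end{aligned}$$
We also apply (14) to the single variable $U_k$. Outside an event of probability at most $e^{-z_j}$, which does not depend on $m$,
$$U_k\le\sigma\sqrt{\frac{2z_j}n}+\frac{2bz_j}{3n}\le H_j.$$
Outside these two events, every $t\in T_{m,k,j}$ satisfies
$$\nu_n(t)\le(1+3\eta)Q+3H_j\le(1+3\eta)\Pi_m(\theta)+(\theta+12\eta)j\delta+\frac{6\delta z}\eta.\tag{20}$$

*Conclusion.* There are at most $2/\eta$ types, and $\sum_{j\ge1}e^{-\eta^2j}\le\eta^{-2}$. The union of all the exceptional events, including those in (17), therefore has probability at most
$$3(1+\Sigma)\eta^{-3}e^{-z}\le Ae^{-z},\qquad A=(1+\Sigma)(19/\varepsilon)^3.$$
Outside this union, apply (20) to $\tilde s$ with $j=1\vee\lceil l(s,\tilde s)/\delta\rceil$. Since $j\delta\le l(s,\tilde s)+\delta$, we obtain
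$$\nu_n(\tilde s)-\operatorname{pen}(\hat m)\le(\theta+\varepsilon)\,l(s,\tilde s)+\delta+Bz,\qquad B=\frac{78\,\delta}\varepsilon+\frac{K_3}n.$$
Fix $m$ and $t\in S_m$. By (15), the variable
$$G=(1-\theta-\varepsilon)\,l(s,\tilde s)-l(s,t)+\nu_n(t)-\operatorname{pen}(m)-\rho_n-\delta$$
satisfies $\mathbb P[G>Bz]\le1\wedge Ae^{-z}$ for all $z>0$. Hence $\mathbb E[G_+]\le B(1+\log A)$. We have $\mathbb E[\nu_n(t)]=0$ and $e\cdot19^3\le27^3$. Taking the infimum over $t$ and $m$ gives (18). □

Formula (16) extends the Gaussian calibration. As $b\to0$, $Q_b(\sigma,\mu,y)$ tends to $\mu+\sigma\sqrt{2y}$. Least squares with unit noise variance on a linear model of dimension $D_m$ corresponds to $\omega(r)=2\sqrt r$ and $\mu_m(r)=2\sqrt{rD_m/n}$. With these values, (16) formally becomes
$$\frac{\big(\sqrt{D_m}+\sqrt{2x_m}\big)^2}{n\theta},$$
which is the penalty of the Gaussian theory (see [4] and [15, Chapter 4]).

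### 3.2. The admissible constants

**COROLLARY 3.2.** — *Let $b,c,K_1,K_2>0$ and $C>1$, and let $\Gamma$ be defined by (6).*

*(i) If $K_1>\Gamma(K_2,1-1/C)$, then $(C,K_1,K_2)$ is admissible. Moreover, $1+\Sigma$ can be replaced by $1+\log(1+\Sigma)$ in (3).*

*(ii) If $K_1<\Gamma(K_2,1-1/C)$, then $(C,K_1,K_2)$ is not admissible.*

*In particular, an admissible $K_1$ exists for given $C$ and $K_2$ if and only if*
$$K_2\Big(e^{b/K_2}-1-\frac b{K_2}\Big)<\frac{b^2}c\Big(1-\frac1C\Big).\tag{21}$$

*Proof.* — By (5), $\Gamma(K,\theta)$ is finite exactly when $\chi_b(K)<\theta/c$. So the last assertion follows from (i) and (ii). On this open set of parameters, the supremum in (6) can locally be restricted to a fixed bounded range of $u$. Hence $\Gamma$ is continuous there. Part (ii) is proved in Section 4, and we now prove (i).

Under **A1** and **A2**, assumptions **B1** and **B2** hold with $\omega(r)=\sqrt{cr}$, and we may take $\delta=(b\vee c)/n$. If the level set in **B3** contains a point $u$, then it lies in the ball of center $u$ and radius $2\sqrt{cr}$. We have $\mathbb E[\nu_n(u)]=0$, and $\phi_m(\sigma)\le\sigma_m\sigma$ for $\sigma\ge\sigma_m$. So **M** implies **B3** with
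$$\mu_m(r)=\sigma_m\big(\sigma_m\vee2\sqrt{cr}\big).$$
Parametrizing $r$ by the ratio $\sqrt{cr}/\sigma_m$ and using (11), we get
$$\Pi_m(\theta)\le\Gamma(K,\theta)\,\sigma_m^2+K\frac{x_m}n\qquad\text{for every }K>0.$$
Take $K=K_2/(1+\varepsilon)$ and $\theta=1-1/C-\varepsilon$. By continuity, $(1+\varepsilon)\Gamma(K,\theta)\le K_1$ when $\varepsilon$ is small enough. Then (2) implies (17), and (18) implies (3). □

Three special cases show what the corollary gives.

- Take $b=1$ and $c=2$, the values used for pattern recognition in [14], and $C=2$. By (5),
$$\Gamma(5,\tfrac12)\le\frac{(1+2\chi_1(5))^2}{1/4-\chi_1(5)}<10.4.$$
So $(K_1,K_2)=(11,5)$ works, whereas the proof in [14] uses $K_1>10^5$. By (21), no $K_1$ works if $K_2\le2.3$.
- In the limit $b\to0$, the condition in (i) becomes $K_1>1$ together with
$$\frac1{K_1}+\frac1{2K_2}<\frac1c\Big(1-\frac1C\Big).$$
- When $b/c\to\infty$ with $C$ fixed, the threshold for $K_2$ is equivalent to $b/\log(b/c)$. This is of smaller order than the multiple of $b$ that bounds of Bernstein type produce.

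### 3.3. A version with offset complexities

The full form of Theorem 2.2 makes the level sets unnecessary, provided that a model is measured by an offset complexity in the spirit of [13]. For $\vartheta\ge0$, put
$$\mathcal E_m(\vartheta)=\mathbb E\Big[\sup_{t\in S_m}\{\nu_n(t)-\vartheta\,l(s,t)\}\Big].$$

**PROPOSITION 3.3.** — *Assume the second alternative of **B1**, and **B2** with $\omega(r)=\sqrt{cr}$. Let $K>0$ and $\chi=\chi_b(K)$, and suppose that $\theta=c\chi+(1+2b\chi)\vartheta<1$. If the penalty is deterministic and*
$$\operatorname{pen}(m)\ge(1+2b\chi)\,\mathcal E_m(\vartheta)+K\frac{x_m}n\qquad\text{for all }m,$$
*then*
$$(1-\theta)\,\mathbb E[l(s,\tilde s)]\le\inf_m\big(l(s,S_m)+\operatorname{pen}(m)\big)+\frac{K\log\Sigma}n+\rho_n.$$

*Proof.* — Apply (8) on $T=S_m$ with $W_t=n\nu_n(t)/b$, $a_t=n\vartheta\,l(s,t)/b$, $\alpha=1/2$ and $\lambda=b/K$. Then $q=(b/K)(1+2b\chi)$ and $pv_t\le(n/K)\,c\chi\,l(s,t)$. Consequently
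$$\mathbb E\Big[\exp\Big(\frac nK\sup_{t\in S_m}\{\nu_n(t)-\theta\,l(s,t)-\operatorname{pen}(m)\}\Big)\Big]\le e^{-x_m}.$$
Summing over $m$ and using Jensen's inequality gives
$$\mathbb E\Big[\sup_m\sup_{t\in S_m}\{\nu_n(t)-\theta\,l(s,t)-\operatorname{pen}(m)\}\Big]\le\frac{K\log\Sigma}n.$$
We conclude by (15). □

As an example, consider least squares regression on a fixed design, with independent responses $Y_i\in[0,1]$ of means $s_i$, and models contained in $[0,1]^n$. Here
$$\nu_n(t)=\frac2n\sum_i(Y_i-s_i)(t_i-s_i),$$
so the proposition applies with $b=2$ and $c=1$, whatever the shape of the models. If $S_m$ lies in a linear space of dimension $D_m$, projecting on that space gives $\mathcal E_m(\vartheta)\le D_m/(4n\vartheta)$. Taking $\vartheta$ close to $1$ and then $K$ large, we can use any coefficient of $D_m/n$ above $1/4$, the largest possible noise variance. This is the constant known from the linear theory [1].

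## 4. Lower bound for the penalty function

As in [4], we let many models of equal size compete with one small model. Each of the competing models is built to be nearly extremal in Corollary 2.3.

**THEOREM 4.1.** — *Let $b,\sigma,\mu,y,r>0$ and $\theta,\eta\in(0,1)$, with $w_b(\sigma,\mu)\le\eta b^2/12$ and $y\le\eta/12$. Let*
$$0\le\pi<(1-\eta)\,Q_b(\sigma,\mu,y)-\theta r.\tag{22}$$
*There is $r_0\in[0,(1-\theta)r)$ for which the following holds. For every large $n$, there exist identically distributed observations, a contrast satisfying **A1**, a pseudo-distance $d$ satisfying the variance bound in **A2**, and finite models $S_0,\dots,S_M$ with $M=\lfloor e^{ny}\rfloor$, such that:*

*(a) $S_0=\{t_0\}$, with $l(s,t_0)=r_0$ and $d(s,t_0)=0$.*

*(b) For $m\ge1$, distinct points of $S_m$ are at distance $2\sigma$, and every $u\in S_m$ satisfies*
$$l(s,u)=r,\qquad d(s,u)=\sigma,\qquad\mathbb E\Big[\sup_{t\in S_m}|\overline\gamma_n(t)-\overline\gamma_n(u)|\Big]\le\mu.$$

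*(c) If $\rho_n=0$ and $\operatorname{pen}(m)\le\pi$ for all $m\ge1$, then $\mathbb P[l(s,\tilde s)=r]\to1$ as $n\to\infty$.*

*Proof.* — Write $Q=Q_b(\sigma,\mu,y)$. By (22) we can choose $r_0\ge0$ with
$$r-(1-\eta)Q+\pi<r_0<(1-\theta)r.\tag{23}$$
Put $p=w_b(\sigma,\mu)/b^2$ and $b_0=\sigma/\sqrt p$. By (5), $0<b_0<b$ and $(b-b_0)p=\mu$.

Let $P$ be the uniform distribution on $[0,1]^M$. Cut $[0,p]$ into $n^3$ equal intervals, and let $\mathcal A$ be the family of unions of at most $n$ of them. Each $A\in\mathcal A$ has length at most $n^{-2}$. For $1\le m\le M$, put $S_m=\{m\}\times\mathcal A$ and
$$F_{m,A}(\xi)=b_0\mathbf 1_{[0,p]}(\xi^{(m)})+(b-b_0)\mathbf 1_A(\xi^{(m)})\in[0,b].$$
Let $\mathcal S$ consist of these models and two further points $s$ and $t_0$. Define
$$\gamma(s,\cdot)=0,\qquad\gamma(t_0,\cdot)=r_0,\qquad\gamma((m,A),\cdot)=r-(1-\eta/2)(F_{m,A}-PF_{m,A}).$$
Then **A1** holds, and the losses are those stated in (a) and (b).

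Define $d$ by placing $s$ and $t_0$ at the center of a star, and each other point at the end of its own branch of length $\sigma$. The standard deviation of $F_{m,A}$ is at most $\sigma+b/n$. So for large $n$ that of $\gamma((m,A),\xi_1)$ is at most $\sigma$, and the variance bound in **A2** follows from the triangle inequality.

Let $N_m$ be the number of observations whose $m$-th coordinate lies in $[0,p]$. The $N_m$ are independent binomial variables with parameters $n$ and $p$. For all $A,A'\in\mathcal A$,
$$|(P_n-P)(F_{m,A}-F_{m,A'})|\le(b-b_0)\big(N_m/n+n^{-2}\big).$$
The right-hand side has expectation at most $\mu+b/n^2$. After multiplication by $1-\eta/2$, this proves (b) for large $n$.

We turn to (c). Let $A_m\in\mathcal A$ be the union of the intervals that contain the $m$-th coordinate of some observation. Then $P_nF_{m,A_m}=bN_m/n$, so
$$(P_n-P)F_{m,A_m}\ge\mu+b\,(N_m/n-p)-b/n^2.\tag{24}$$
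Let $\Delta=p\,h^{-1}(y/p)$, so that $Q=\mu+b\Delta$ by (12), and let $\Delta'=(1-\eta/2)\Delta$. The bound $h^{-1}(u)\le\sqrt{2u}+u/3$ gives
$$\Delta^2\le y(4p+y)\le5\eta y/12.$$
In particular $p+\Delta<1$. We use the convexity of $h$, the bound $h(-u)\le u^2$ on $[0,1]$, and $p\le1/12$. The Kullback-Leibler information of the Bernoulli law with parameter $p+\Delta'$, relative to the one with parameter $p$, is then
$$p\,h\Big(\frac{\Delta'}p\Big)+(1-p)\,h\Big(-\frac{\Delta'}{1-p}\Big)\le\Big(1-\frac\eta2\Big)y+\frac{5\eta y}{11}<y.$$
By Cramér's theorem, $M\,\mathbb P[N_1\ge n(p+\Delta')]\to\infty$. By independence, with probability tending to one some $m\ge1$ has $N_m\ge n(p+\Delta')$. For this $m$, (24) gives
$$\gamma_n((m,A_m))+\operatorname{pen}(m)\le r-(1-\eta)Q+\pi+b/n^2.$$
By (23), for large $n$ this is smaller than $r_0\le\gamma_n(t_0)+\operatorname{pen}(0)$. Hence $\hat m\ne0$ and $l(s,\tilde s)=r$. □

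Take the weights $x_0=0$ and $x_m=ny$ for $m\ge1$, so that $\Sigma=2$ is allowed. This problem satisfies **B2** for any $\omega$ with $\omega(r)=\sigma$. It satisfies **B3** with $\mu_0=0$ and any nondecreasing $\mu_m$ with $\mu_m(r)=\mu$. Up to the factor $1-\eta$, the right-hand side of (22) is the quantity maximized in (16), and $\eta$ can be taken small when $\sigma$, $\mu$ and $y$ are small. For a penalty below this level, with $\operatorname{pen}(0)\to0$, no oracle inequality with leading constant $1/(1-\theta)$ and a vanishing remainder can hold.

*Proof of Corollary 3.2 (ii).* — Let $\theta=1-1/C$ and suppose that $K_1<\Gamma(K_2,\theta)$. By Lemma 5.2 (iv), there are $u,y_0>0$ and $\eta\in(0,1)$ such that
$$K_1+K_2y_0<(1-\eta)\,Q_b(u,1\vee2u,y_0)-\theta u^2/c.$$
For $\zeta>0$, put
$$\sigma=\zeta u,\qquad\mu=\zeta^2(1\vee2u),\qquad y=\zeta^2y_0,\qquad r=\sigma^2/c,\qquad\pi=K_1\zeta^2+K_2y.$$
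Condition (22) holds by Lemma 5.2 (iii). We fix $\zeta$ small enough for the other conditions of Theorem 4.1 to hold. The resulting problem satisfies **A1** and **A2**.

For $m\ge1$, it satisfies **M** with $\phi_m(x)=\zeta x$, so that $\sigma_m=\zeta$. Indeed, consider a ball of $S_m$ with radius $x\ge\zeta$. If $x<2\sigma$, it is a single point. If $x\ge2\sigma$, then $\zeta x\ge\zeta(\zeta\vee2\sigma)=\mu$. For $m=0$ we take $\phi_0(x)=x/\sqrt n$.

With the weights above, the penalty $K_1\sigma_m^2+K_2x_m/n$ equals $\pi$ for $m\ge1$ and $K_1/n$ for $m=0$. Take $\rho_n=0$. The left-hand side of (3) tends to $r$, while the right-hand side is at most $Cr_0+O(1/n)$. Since $Cr_0<r$, inequality (3) fails for large $n$, whatever the constant $C'$. □

**REMARK.** — The same functions show that (13) is optimal. Given $v,E>0$, take $b=1$, $M=1$, $w=w_1(\sqrt v,E)$, $p=w/n$ and $b_0=\sqrt{v/w}$. Then
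$$Z=\sup_{A\in\mathcal A}n(P_n-P)F_{1,A}=N_1-\sqrt{vw}+O(1/n),$$
with a deterministic bound on the error. The largest variance of the sums tends to $v$, and $\mathbb E[Z]\to w-\sqrt{vw}=E$. Since $N_1$ is binomial with parameters $n$ and $w/n$, the left-hand side of (13) tends to $w\psi(\lambda)$ for every $\lambda>0$.

## 5. Appendix

### 5.1. An exponential inequality

The following inequality is taken from Bousquet's proof of (4) in [8]. We include a short argument.

**LEMMA 5.1.** — *Let $\alpha,\lambda>0$ and $\kappa=e^\lambda\psi(-\lambda)/(e^\lambda-1+\alpha)$. For every $x\le1$,*
$$e^{\lambda x}\psi(-\lambda x)\le\kappa\,\big(xe^{\lambda x}+\alpha x^2-x\big).$$

*Proof.* — Let $\varrho$ be the measure on $[0,1]$ with an atom of mass $\alpha$ at $0$ and density $\lambda$ elsewhere. Then
$$e^{\lambda x}\psi(-\lambda x)=\lambda x^2\int ue^{\lambda xu}\,\varrho(du),\qquad xe^{\lambda x}+\alpha x^2-x=x^2\int e^{\lambda xu}\,\varrho(du).$$
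For $x\ne0$, the ratio of these two quantities is $\lambda$ times the mean of an exponential tilt of $\varrho$. This mean is nondecreasing in $x$, and the ratio equals $\kappa$ at $x=1$. □

### 5.2. Properties of the function $Q_b$

**LEMMA 5.2.** — *The function $Q_b$ is nondecreasing in each of its three arguments, and it has the following properties.*

*(i) $Q_{kb}(\sigma,\mu,y)\le kQ_b(\sigma,\mu,y)$ for $k\ge1$.*

*(ii) $Q_b(\sigma,\mu,y+y')\le Q_b(\sigma,\mu,y)+\sigma\sqrt{2y'}+2\sqrt{b\mu y'}+by'/3$ for $y'\ge0$.*

*(iii) $Q_b(\zeta\sigma,\zeta^2\mu,\zeta^2y)=\zeta^2Q_b(\sigma,\mu,y)$ for $\zeta>0$.*

*(iv) $\sup_{y>0}\{Q_b(\sigma,\mu,y)-Ky\}=\mu+\chi_b(K)\,w_b(\sigma,\mu)$ for $K>0$.*

*Proof.* — Monotonicity and (iii) follow directly from (11). So does the identity $Q_{kb}(k\sigma,k\mu,y)=kQ_b(\sigma,\mu,y)$, which gives (i) by monotonicity.

Parts (ii) and (iv) are trivial if $w=w_b(\sigma,\mu)=0$, so assume $w>0$. The function $h^{-1}$ is concave and vanishes at $0$, hence it is subadditive. It also satisfies the classical bound $h^{-1}(u)\le\sqrt{2u}+u/3$, a consequence of $\psi(\lambda)\le\lambda^2/(2-2\lambda/3)$ for $0<\lambda<3$. By (12), the increment in (ii) is therefore at most $\sqrt{2wy'}+by'/3$, and we conclude by (5).

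For (iv), write $y=w\,h(u)/b^2$ in (12), and use $\sup_{u>0}\{ub/K-h(u)\}=\psi(b/K)$. □
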